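# A Short Proof of the Optimal Rate for Univariate Regression under Restrictions on Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider regression functions on $[0,1]$ whose $q^{th}$ derivative is continuous and oscillates by at most a given constant. Theorem 4 of Beresteanu (2007) states that signing the $p^{th}$ differences of such a function leaves the optimal rate of convergence at $n^{-q/(2q+1)}$. This paper gives a short, self-contained proof of both the upper and the lower bound for every $p\le q$. The assumptions are a covariate density bounded away from zero and infinity, a bounded conditional variance and a local quadratic bound on the Kullback–Leibler divergence. The upper bound averages Lagrange interpolants through interleaved nearest neighbors. Its proof rests on Rolle's theorem and two moments of the beta distribution, and uses no matrices, concentration inequalities or truncation. The same estimator shows that the statement fails for every $p>q$.

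JEL Classifications: C14, C21.

Keywords: Nonparametric regression, Shape restrictions, Minimax rate, Lagrange interpolation, Nearest neighbors.

## 1 Introduction

A researcher who knows that a regression function is monotone or convex may hope to estimate it at a faster rate. Kiefer (1982) showed that order restrictions need not bring such a gain. Beresteanu (2007, Theorem 4) states the corresponding result for a sign restriction of arbitrary order $p$ in the model

$$Y=f(X)+\varepsilon,\qquad E(\varepsilon|X)=0,$$

with a scalar covariate and a function $f$ that has $q$ derivatives. The claim is that the optimal rate is $r=q/(2q+1)$ with or without the restriction. The proof given there adjusts the size of a perturbation and refers to Stone (1980, 1982) for all remaining steps. A complete argument must supply both a lower bound on the restricted class and an estimator that attains it on the unrestricted class.

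With random covariates, the second task is the laborious one. Stone fits local polynomials by least squares and obtains the rate in probability. Bounds on the expected loss must also deal with samples in which the local design matrix is nearly singular. Györfi, Kohler, Krzyżak & Walk (2002, Chapter 11) truncate a piecewise polynomial fit and use covering numbers. Chhor, Sigalla & Tsybakov (2022) truncate a local polynomial fit and prove a tail bound for the smallest eigenvalue of the design matrix. Both assume a uniform bound on $f$, whereas Beresteanu's class contains every polynomial of degree $q$. Orthogonal series estimators have a short analysis, but it needs such a bound as well as a known covariate distribution.

This paper avoids least squares. To estimate $f(x)$, rank the observations by their distance from $x$ and deal the nearest $(q+1)k$ of them, in rotation, into $k$ groups. Pass a polynomial exactly through each group and average the $k$ values at $x$. Rolle's theorem bounds the bias. Members of a group are at least $k$ ranks apart, so each factor of an interpolation weight is bounded by a multiple of the reciprocal of a beta variable. This bounds the variance. No exceptional event has to be treated, boundary points are no different from interior points, and the covariate density may be unknown and discontinuous. The simplification uses the fact that the covariate is scalar, as it is in Beresteanu's theorem. The least squares arguments above also apply in higher dimensions.

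Several ingredients have precedents. Theil (1950) estimates a slope from pairs of observations that lie a fixed number of ranks apart. Samworth (2012) reduces the bias of nearest neighbor rules with signed weights, and Okuno & Shimodaira (2020) do so by extrapolating nearest neighbor averages to radius zero. Both of these rely on a smooth covariate density. Ryu & Kim (2022) average nearest neighbor estimates over disjoint subsamples, and Xiong (2018) uses interpolation for regression with replicated designs. Passing from nearest neighbor distances to uniform order statistics is standard (Biau & Devroye (2015)). I am not aware of an earlier use of interleaved interpolants to obtain Stone's rate.

The lower bound is classical in substance and is written out in full. It combines the hypercube of Assouad (1983) with a two-point affinity bound in the manner of Le Cam (1973); see Tsybakov (2009, Chapter 2). The idea of keeping the perturbations inside the restricted class comes from Kiefer (1982) and Beresteanu (2007).

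The printed statement of Beresteanu's theorem does not relate $p$ to $q$, and its proof uses one letter for both. I prove the statement for all $p\le q$ and disprove it for all $p>q$. The proof therefore covers every pair $(p,q)$ for which the theorem is true.

Section 2 sets out the model and the estimator. Section 3 states the results, Section 4 gives three extensions and Section 5 closes the paper. Appendix A derives two elementary facts, and Appendix B contains the proofs.

## 2 Shape Restrictions and an Interpolation Estimator

### 2.1 The model

Let $S=[0,1]$, let $q\ge0$ be an integer and let $L>0$. Define

$$\Im=\left\{f\in C^q(S):\ \left|f^{(q)}(x_1)-f^{(q)}(x_2)\right|\le L\ \text{ for all }x_1,x_2\in S\right\}.$$

Write $\Delta_hf(x)=f(x+h)-f(x)$.

**Definition 1** *For $p\ge1$, the **restricted class** $\Im^p$ consists of the functions $f\in\Im$ with $\Delta_h^pf(x)\ge0$ whenever $0\le x<x+ph\le1$. We set $\Im^0=\Im$.*

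Thus $p=1$ is monotonicity and $p=2$ is convexity. For $f\in C^p(S)$ the difference $\Delta_h^pf$ is a $p$-fold integral of $f^{(p)}$, so $f^{(p)}\ge0$ implies the restriction.

The data are $n$ independent copies of $(X,Y)$. The covariate has distribution $P$ on $S$. Given $X=x$, the response has distribution $Q_{x,f(x)}$, where $Q_{x,t}$ has mean $t$. If the family $Q_{x,t}$ is defined only for $t$ in an open interval, as with binary responses, all classes are understood to contain only functions with values in that interval. We write $KL$ for the Kullback–Leibler divergence.

**Assumption 1** *$P$ has a density on $S$ with values in $[a,b]$, where $0<a\le b<\infty$.*

**Assumption 2** *$Var(Y|X=x)\le\sigma^2$ for all $x\in S$ and $f\in\Im$.*

**Assumption 3** *There are $t_0$, $\delta>0$ and $\kappa<\infty$ such that $KL(Q_{x,t},Q_{x,u})\le\kappa(t-u)^2$ for all $x\in S$ and $t,u\in[t_0-\delta,t_0+\delta]$.*

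Beresteanu works under Model 1 of Stone (1980). When the conditions of that model are imposed on $S$, they imply all three assumptions (see Appendix B.3).

**Definition 2** *The **minimax risk** of a class $\mathcal F$ is*

$$\mathcal R_n(\mathcal F)=\inf_{\tilde f}\ \sup_{f\in\mathcal F}\ E\int_S\left(\tilde f(x)-f(x)\right)^2dP(x),$$

*where the infimum is over all estimators. The **optimal rate** for $\mathcal F$ is $r$ if $n^{2r}\mathcal R_n(\mathcal F)$ is bounded away from zero and infinity for all large $n$.*

### 2.2 Interleaved interpolation

Choose an integer $k\ge\max(1,4q)$ such that $K=(q+1)k\le n$. Given $x\in S$, relabel the sample as $(X_{(i)},Y_{(i)})$ so that the distances $R_i=|X_{(i)}-x|$ increase with $i$, breaking ties by the original index. Split the ranks $1,\dots,K$ into $k$ groups of size $q+1$ according to their residue modulo $k$. For example, with $q=2$ and $k=8$ the groups are

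$$\{1,9,17\},\ \{2,10,18\},\ \dots,\ \{8,16,24\}.$$

Write $j\sim i$ when $i$ and $j$ are distinct ranks in the same group.

**Definition 3** *The **interleaved interpolation estimator** is*

$$\hat f(x)=\frac1k\sum_{i=1}^Kw_iY_{(i)},\qquad w_i=\prod_{j\sim i}\frac{x-X_{(j)}}{X_{(i)}-X_{(j)}}.\tag{1}$$

The covariates are almost surely distinct, so (1) is well defined. By Lagrange's formula, the sum of $w_iY_{(i)}$ over one group is the value at $x$ of the polynomial of degree at most $q$ through that group's observations. For $q=0$ the products are empty and (1) is the usual nearest neighbor average.

## 3 Asymptotic Properties

### 3.1 Rate of convergence

The following is Theorem 4 of Beresteanu (2007), with finite sample bounds. Put $A=4(q+1)b/a$.

**Theorem 1** *Let Assumptions 1–3 hold, let $0\le p\le q$ and let $r=q/(2q+1)$.*

*(i) For every $f\in\Im$, every $x\in S$ and every integer $k$ with $\max(1,4q)\le k\le n/(q+1)$,*

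$$E\left(\hat f(x)-f(x)\right)^2\le A^{2q}\left[L^2\left(\frac kn\right)^{2q}+\frac{(q+1)\sigma^2}{k}\right].\tag{2}$$

*(ii) There is $c>0$, depending only on $q,L,a,b,\delta,\kappa$, such that $\mathcal R_n(\Im^p)\ge cn^{-2r}$ for all $n\ge1$.*

*Consequently, the optimal rate is $r$ for both $\Im^p$ and $\Im$.*

The proof is in Appendix B.1. The idea of part (i) is that the $K$ neighbors occupy a window of length about $k/n$, and the gaps within a group are of the same order. Each interpolant then has bias of order $(k/n)^q$ and variance of order one. Averaging over disjoint groups divides the variance by $k$.

For part (ii), a small multiple of $x^p$ satisfies the restriction with a positive margin. Since $p\le q$, bumps of width $1/m$ and height of order $m^{-q}$ fit within this margin, whatever their signs. When $m$ is of order $n^{1/(2q+1)}$, the sample carries only a bounded amount of information about each sign.

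### 3.2 Restrictions of order higher than $q$

When $p>q$, the restriction forces $f^{(q)}$ to have bounded variation. The bias of (1) can then be large only on a small part of $S$, and the rate improves.

**Theorem 2** *Let Assumptions 1 and 2 hold and let $p>q$. Then*

$$\mathcal R_n(\Im^p)=O\left(n^{-(2q+1)/(2q+2)}\right)=o\left(n^{-2q/(2q+1)}\right).$$

*In particular, the optimal rate for $\Im^p$ is not $q/(2q+1)$.*

The proof is in Appendix B.2. Theorem 2 shows that the condition $p\le q$ cannot be dropped. It plays no part in the proof of Theorem 1, and its exponent is not claimed to be sharp.

## 4 Extensions

The hypotheses of Theorem 1 are maintained in this section. Sections 4.2 and 4.3 use the notation of Appendix B.1.

### 4.1 An estimator that satisfies the restriction

The estimator (1) need not lie in $\Im^p$. A projection step, in the spirit of Mammen (1991), repairs this. Let $\|\cdot\|$ be the Lebesgue $L_2$ norm on $S$, and let $g_1,g_2,\dots$ be a sequence in $\Im^p$ that is dense for this norm. Let $\bar f$ be the first $g_j$ with

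$$\|\hat f-g_j\|\le\inf_l\|\hat f-g_l\|+1/n.$$

For $f\in\Im^p$, the triangle inequality gives $\|\bar f-f\|\le2\|\hat f-f\|+1/n$. By (2) and Assumption 1, $\bar f$ attains the rate $r$ when $k=\lceil n^{2r}\rceil$. Like Theorem 1, this concerns what is attainable over the class. It makes no assertion about Beresteanu's particular B-spline estimator.

### 4.2 Several restrictions at once

Let $q\ge1$ and prescribe a sign $e_j\in\{-1,1\}$ for the $j^{th}$ differences, for each $j=1,\dots,q$. There is a polynomial $u$ of degree $q$ with $e_ju^{(j)}\ge1$ on $S$ for all these $j$. To construct it, start from $u^{(q)}=e_q$ and integrate repeatedly, each time choosing a large enough constant of the required sign.

The proof of part (ii) applies with $u(x)$ in place of $x^p$ and $\eta=\min\{L/2,\ \delta/(1+\max_S|u|)\}$. Hence no combination of sign restrictions of distinct orders between $1$ and $q$ changes the rate.

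### 4.3 Loss at a point

The rate is also $r$ for the mean squared error at any fixed $x_0\in S$. The upper bound is (2). For the lower bound, use the two functions

$$t_0+\eta x^p\pm\eta m^{-q}\phi\left(m(x-x_0)+\tfrac12\right)1\left\{|x-x_0|\le\tfrac1{2m}\right\}.$$

The argument leading to (8) shows that every estimator has mean squared error at least $e^{-D}\eta^2\phi(1/2)^2m^{-2q}$ at $x_0$ under one of them.

## 5 Concluding Remarks

With a scalar covariate and under Assumptions 1–3, a sign restriction of order $p$ leaves the optimal rate unchanged exactly when $p\le q$. The proof is short because the interpolation nodes are chosen by rank. This gives explicit weights and keeps the nodes apart by amounts with a known distribution, so a beta integral replaces the analysis of a random design matrix.

# Appendix

## A Interpolation and Order Statistics

**Interpolation error.** Let $f\in C^q(I)$ for a compact interval $I$ of length $|I|$. Let $\Pi$ be the polynomial of degree at most $q$ that agrees with $f$ at $q+1$ distinct points of $I$. Writing $\operatorname{osc}_Iv=\max_Iv-\min_Iv$, we have

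$$\max_I|f-\Pi|\le|I|^q\operatorname{osc}_If^{(q)}.\tag{3}$$

Indeed, by Rolle's theorem each derivative of $f-\Pi$ of order $0,\dots,q$ has a zero in $I$. Since $\Pi^{(q)}$ is constant, $|(f-\Pi)^{(q)}|\le\operatorname{osc}_If^{(q)}$ on $I$. Integrating $q$ times, each time from a zero, gives (3).

**Two beta moments.** Let $U_1<\dots<U_n$ be uniform order statistics on $[0,1]$, and let $k$ and $K$ be as in Section 2.2. The $U_i$ have the joint distribution of $G_i/G_{n+1}$, where the $G_i$ are partial sums of independent standard exponential variables. So $U_K$ is $Beta(K,n+1-K)$, and $(U_{l+k}-U_l)/U_K$ is $Beta(k,K-k)$ for $1\le l\le K-k$. The beta integral and $k\ge4q$ give

$$E\,U_K^{\,\nu}=\prod_{t=0}^{\nu-1}\frac{K+t}{n+1+t}\le\left(\frac{2K}n\right)^\nu,\qquad\nu=0,\dots,2q+1,\tag{4}$$

$$E\left(\frac{U_K}{U_{l+k}-U_l}\right)^{2q}=\prod_{t=1}^{2q}\frac{K-t}{k-t}\le\left(\frac{K}{k/2}\right)^{2q}=(2q+2)^{2q}.\tag{5}$$

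## B Proofs and Technical Notes

### B.1 Proof of Theorem 1

**Part (i).** Fix $x$ and condition on the covariates. The $Y_{(i)}$ are then independent, with means $f(X_{(i)})$ and variances at most $\sigma^2$. The conditional mean of $\hat f(x)$ is the average of the values at $x$ of $k$ interpolants of $f$, all with nodes in $S\cap[x-R_K,x+R_K]$. By (3), the conditional bias is at most $L(2R_K)^q$ in absolute value. Therefore

$$E\left(\hat f(x)-f(x)\right)^2\le L^2E(2R_K)^{2q}+\frac{\sigma^2}{k^2}\sum_{i=1}^KEw_i^2.\tag{6}$$

The variable $|X-x|$ has a density between $a$ and $2b$ on its support $[0,\max(x,1-x)]$. Let $F$ be its distribution function. Then the $U_i=F(R_i)$ are uniform order statistics, and

$$R_K\le\frac{U_K}a,\qquad\left|X_{(i)}-X_{(j)}\right|\ge|R_i-R_j|\ge\frac{|U_i-U_j|}{2b}.\tag{7}$$

Since $b\ge1$, (4) and (7) give

$$E(2R_K)^{2q}\le\left(\frac{4K}{an}\right)^{2q}\le\left(\frac{Ak}{n}\right)^{2q}.$$

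If $j\sim i$, then $|i-j|\ge k$. With $l=\min(i,j)$, (7) yields

$$\left|\frac{x-X_{(j)}}{X_{(i)}-X_{(j)}}\right|\le\frac{2b}a\cdot\frac{U_K}{U_{l+k}-U_l}.$$

By (5), each of the $q$ factors of $w_i$ has $(2q)^{th}$ moment at most $A^{2q}$. Hölder's inequality gives $Ew_i^2\le A^{2q}$, and this also holds for $q=0$, when $w_i=1$. Substituting both bounds into (6) proves (2).

**Part (ii).** Let $\phi(z)=\beta\sin^{q+1}(\pi z)$, with $\beta>0$ so small that $|\phi^{(j)}|\le1$ for $j=0,\dots,q$. Put

$$m=\left\lceil n^{1/(2q+1)}\right\rceil,\qquad\eta=\tfrac12\min(L,\delta),\qquad g(x)=\eta m^{-q}\phi(mx).$$

For $s\in\{-1,1\}^m$, define

$$f_s(x)=t_0+\eta x^p+s_jg(x)\qquad\text{for }x\in I_j=\left[\tfrac{j-1}m,\tfrac jm\right].$$

The derivatives of $g$ of orders $0,\dots,q$ vanish at the points $j/m$ and are bounded by $\eta$ in absolute value. Hence $f_s\in C^q(S)$ and $|f_s-t_0|\le2\eta\le\delta$. Because $p\le q$, the $q^{th}$ derivative of $x^p$ is constant, so $f_s^{(q)}$ oscillates by at most $2\eta\le L$. If $p\ge1$, then also $f_s^{(p)}\ge\eta\,p!-\eta\ge0$. Thus every $f_s$ belongs to $\Im^p$.

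Let $\lambda_s$ be the density of the sample under $f_s$, with respect to a common dominating measure. Let $s'$ be $s$ with its $j^{th}$ sign reversed. Divergence is additive over independent observations, so Assumptions 1 and 3 give

$$KL(\lambda_s,\lambda_{s'})\le n\kappa\int_{I_j}4g^2dP\le4\kappa b\eta^2nm^{-2q-1}\le D,\qquad D=4\kappa b\eta^2.$$

By Jensen's inequality, $\int\sqrt{\lambda_s\lambda_{s'}}=E_s\sqrt{\lambda_{s'}/\lambda_s}\ge e^{-D/2}$.

Take any estimator $\tilde f$ and write $M_s(x)=E_s(\tilde f(x)-f_s(x))^2$. For $x\in I_j$,

$$2|g(x)|\le|\tilde f(x)-f_s(x)|+|\tilde f(x)-f_{s'}(x)|.$$

Multiply by $\sqrt{\lambda_s\lambda_{s'}}$, integrate over samples and apply the Cauchy–Schwarz inequality to each term on the right. This gives $2e^{-D/2}|g(x)|\le\sqrt{M_s(x)}+\sqrt{M_{s'}(x)}$, and hence

$$\tfrac12\left(M_s(x)+M_{s'}(x)\right)\ge e^{-D}g(x)^2.\tag{8}$$

Averaging over $s$ shows that $2^{-m}\sum_sM_s(x)\ge e^{-D}g(x)^2$ for every $x\in S$. Now integrate against $P$. Since $\phi^2$ has period one and $m\le2n^{1/(2q+1)}$,

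$$\max_s\int_SM_s\,dP\ \ge\ e^{-D}a\eta^2m^{-2q}\int_0^1\phi^2\ \ge\ cn^{-2r},$$

where $c=4^{-q}e^{-D}a\eta^2\int_0^1\phi^2>0$.

**Conclusion.** For all large $n$, the choice $k=\lceil n^{2r}\rceil$ is allowed in (2) and makes both terms $O(n^{-2r})$. Integrating (2) against $P$ and using $\Im^p\subset\Im$, we obtain a constant $C$ such that

$$cn^{-2r}\le\mathcal R_n(\Im^p)\le\mathcal R_n(\Im)\le Cn^{-2r}$$

for all large $n$. ■

### B.2 Proof of Theorem 2

Let $f\in\Im^p$, $v=f^{(q)}$ and $d=p-q\ge1$. We first show that the total variation of $v$ is at most $dL$.

The operator $\Delta_h$ is a sum of $N$ translates of $\Delta_{h/N}$. If $0\le x<x+dh<1$ and $N$ is large, then $\Delta_h^d\Delta_{h/N}^qf(x)$ is a sum of $p^{th}$ differences of $f$ within $S$, so it is nonnegative. Dividing by $(h/N)^q$ and letting $N\to\infty$ gives $\Delta_h^dv(x)\ge0$. Continuity extends this to $x+dh=1$.

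Consider the sequence $v(0),v(1/N),\dots,v(1)$ with $N\ge d$. Differencing a finite sequence lowers its number of sign changes, ignoring zeros, by at most one. The $d^{th}$ differences of this sequence have no sign change, so its first differences have at most $d-1$. It therefore consists of at most $d$ monotone runs, each with variation at most $L$. Every partition of $S$ by rational points lies in such a grid, and $v$ is continuous, so its total variation is at most $dL$.

Let $\mu$ be the variation measure of $v$, so that $\mu(S)\le dL$ and $(\operatorname{osc}_Iv)^2\le L\mu(I)$. By (3) and (7), the squared conditional bias of $\hat f(x)$ is at most

$$L(2W)^{2q}\mu([x-W,x+W]),\qquad W=U_K/a.$$

The distribution of $W$ does not depend on $x$. Also, $\int_S\mu([x-w,x+w])\,dP(x)\le2wb\,\mu(S)$ for every $w\ge0$. By Fubini's theorem and (4), the expected squared conditional bias, integrated against $P$, is at most

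$$bdL^2E(2W)^{2q+1}\le bdL^2(Ak/n)^{2q+1}.$$

The variance term is at most $A^{2q}(q+1)\sigma^2/k$, as in the proof of Theorem 1(i), which did not use Assumption 3. Taking $k=\lceil n^{(2q+1)/(2q+2)}\rceil$ gives the stated bound. Finally, $(2q+1)/(2q+2)>2q/(2q+1)$. ■

### B.3 A note on Stone's Model 1

Assumptions 1 and 2 are among the conditions of that model. The model also requires $Q_{x,t}$ to have a positive density whose logarithm $\ell(y|x,t)$ is twice continuously differentiable in $t$, with a score $\ell'$ of mean zero. In addition, for some $\epsilon_0>0$, the functions $|\ell''(y|x,t+\epsilon)|$ with $|\epsilon|\le\epsilon_0$ have a common envelope whose $Q_{x,t}$-mean is at most a constant $C_0$.

For $|u-t|\le\epsilon_0$, Taylor's formula then gives

$$KL(Q_{x,t},Q_{x,u})=\int\left[\ell(y|x,t)-\ell(y|x,u)\right]dQ_{x,t}(y)\le\tfrac12C_0(t-u)^2,$$

because the linear term integrates to zero. So Assumption 3 holds with $\kappa=C_0/2$ on any nondegenerate closed interval of admissible means with length at most $\epsilon_0$.
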